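# Residuals of the weighted Golub-Kahan-Lanczos algorithm and its harmonic variant: a conservation law and its converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the smallest positive eigenvalues of the definite linear response eigenvalue problem, the harmonic variant of the weighted Golub-Kahan-Lanczos algorithm gives less accurate values than the standard one. Yet it has been observed to pass the residual test sooner. We compare the two extractions on the same search space, in exact arithmetic. Residuals are measured in the weighted norm, relative to the distance from the Rayleigh quotient to a real target that is not a Ritz value. For every search space, harmonic extraction conserves the sum of the squared relative residuals and moves it away from the target. For Krylov spaces, the $\ell$ harmonic Ritz vectors nearest to the target never have a larger sum than the $\ell$ nearest Ritz vectors. For the unrestarted weighted Golub-Kahan-Lanczos algorithm with target zero and no breakdown, we describe all residuals that can occur together at a given step. We also prove that they determine the Ritz and harmonic Ritz values up to a common factor. No spectral gap or convergence assumption is needed.

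**Key words.** linear response eigenvalue problem, harmonic Ritz vector, Golub-Kahan-Lanczos bidiagonalization, residual, inverse problem

**AMS subject classifications.** 65F15, 15A18, 15A42

## 1. Introduction

Let $K,M\in\mathbb R^{n\times n}$ be symmetric positive definite. The linear response eigenvalue problem (LREP) is

$$
\mathbf Hz=\begin{bmatrix}0&K\\ M&0\end{bmatrix}z=\lambda z. \tag{1.1}
$$

The matrix $\mathbf H$ is self-adjoint in the inner product defined by $\mathbf M=\operatorname{diag}(M,K)$. Its eigenvalues are $\pm\lambda_j$ with $0<\lambda_1\le\dots\le\lambda_n$. In applications they are excitation energies, and the smallest ones are usually wanted [2].

Zhong and Xu [18] introduced the weighted Golub-Kahan-Lanczos process (wGKL) for (1.1), together with a Rayleigh-Ritz extraction, wGKL-1. Zhong and Chen [17] added a harmonic extraction with target zero, whGKL, and a thick-restart version of it. They asked which extraction is better, and their findings point in opposite directions. By interlacing, wGKL-1 gives the better small eigenvalues and whGKL the better large ones [17, Remark 3.9]. But in both tests of [17, Table 5.2], whGKL stops first for the small eigenvalues (363 steps against 372, and 347 against 358), while wGKL-1 stops first for the large ones (77 against 81, and 72 against 75).

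In this paper we ask whether such a reversal is forced, and exactly how the two sets of residuals constrain each other. For a real target $\tau$ and a vector $z$ with Rayleigh quotient $\rho(z)=(z,\mathbf Hz)_{\mathbf M}/\|z\|_{\mathbf M}^2\neq\tau$, we use the squared relative residual

$$
t_\tau(z)=\frac{\|\mathbf Hz-\rho(z)z\|_{\mathbf M}^2}{(\rho(z)-\tau)^2\,\|z\|_{\mathbf M}^2}. \tag{1.2}
$$

It is the squared tangent of the angle between $z$ and $(\mathbf H-\tau I)z$. Assuming that $\tau$ is not a Ritz value, we prove the following.

1. On any search space, the Ritz vectors and the harmonic Ritz vectors have the same total of $t_\tau$. Within any given distance of the target, the harmonic sum is at most the Ritz sum (Theorem 3.1).
2. On a Krylov space, the inequality also holds for the $\ell$ vectors of each kind nearest to the target, with an explicit gain (Theorem 3.3 and Corollary 3.4).
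3. Consider step $k$ of unrestarted wGKL without breakdown, with $\tau=0$. Let $P_\ell$ and $Q_\ell$ be the sums of $2t_0$ over the $\ell$ smallest positive approximations of whGKL and wGKL-1, respectively. Then
$$
P_k=Q_k,\qquad P_\ell<\frac{Q_\ell}{1+Q_k-Q_\ell}\quad(1\le \ell<k). \tag{1.3}
$$
Apart from positivity of the terms, there is no other restriction when $K$, $M$ and the initial vector are free. Moreover, the residuals determine all Ritz and harmonic Ritz values up to a common factor (Theorems 4.2 and 4.5).

The first two results use only self-adjointness, so they hold for every symmetric eigenvalue problem.

Harmonic Ritz pairs go back to Morgan [10] and to Paige, Parlett, and van der Vorst [13]; see [7] for singular values. The ordering of Ritz and harmonic Ritz *values* is well understood [4, 13]. Nakatsukasa and Tang [12] recently quantified the differences among the values that several extractions produce from one subspace of a semidefinite matrix. For the *vectors*, there are formulas for a single harmonic residual [11], and a priori error bounds that depend on separation and on the quality of the subspace [9, 14, 15, 16]. These results do not order the residuals of the two extractions, and we know of no earlier result that does. Du, Duintjer Tebbens, and Meurant [6] solve a different inverse problem, in which harmonic Ritz values and GMRES residual norms are prescribed for a general matrix.

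Section 2 recalls the algorithms and puts both extractions in common coordinates. Section 3 treats arbitrary targets. Section 4 contains the comparison for wGKL and its converse, and Section 5 gives examples.

All statements refer to exact arithmetic. Unlike [17], we number singular values in increasing order. We write $e_j$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $A\succeq B$ if $A-B$ is positive semidefinite.

## 2. Preliminaries

Starting from $\|x_1\|_M=1$ and $y_0=0$, wGKL computes

$$
\alpha_jy_j=Mx_j-\beta_{j-1}y_{j-1},\qquad \beta_jx_{j+1}=Ky_j-\alpha_jx_j,
$$

with $\|y_j\|_K=\|x_{j+1}\|_M=1$. We say that $k$ steps run without breakdown if $\alpha_j,\beta_j>0$ for $j\le k$. Let $B_k$ be upper bidiagonal with diagonal $\alpha_1,\dots,\alpha_k$ and superdiagonal $\beta_1,\dots,\beta_{k-1}$, and let $B_{k,k+1}=[B_k,\ \beta_ke_k]$. Then [18]

$$
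MX_k=Y_kB_k,\quad KY_k=X_{k+1}B_{k,k+1}^T,\quad X_{k+1}^TMX_{k+1}=I,\quad Y_k^TKY_k=I. \tag{2.1}
$$

Let $(\bar\sigma_j,\bar\phi_j,\bar\psi_j)$ and $(\sigma_j,\phi_j,\psi_j)$ be the singular values with orthonormal left and right singular vectors of $B_k$ and $B_{k,k+1}$, respectively. From the range of $\operatorname{diag}(X_k,Y_k)$, wGKL-1 extracts the pairs $(\bar\sigma_j,\bar z_j)$ and whGKL extracts the pairs $(\sigma_j,\hat z_j)$, where [17]

$$
\bar z_j=\frac1{\sqrt2}\begin{bmatrix}X_k\bar\psi_j\\ Y_k\bar\phi_j\end{bmatrix},\qquad
\hat z_j=\begin{bmatrix}\sigma_jX_kB_k^{-1}\phi_j\\ Y_k\phi_j\end{bmatrix}. \tag{2.2}
$$

Changing the sign of the lower block gives the vectors for the negative values and does not change $t_0$.

Now let $\mathcal V\subset\mathbb R^{2n}$ be any subspace of dimension $m$, and put $A=\mathbf H-\tau I$. Let $V=[v_1,\dots,v_m]$ contain $\mathbf M$-orthonormal Ritz vectors with Ritz values $\tau+\mu_i$, where $\mu_i\ne0$. Then

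$$
AV=VT+R,\qquad T=\operatorname{diag}(\mu_1,\dots,\mu_m),\qquad V^T\mathbf MR=0 .
$$

A harmonic Ritz pair $(\tau+\theta,z)$ satisfies $0\ne z\in\mathcal V$ and $Az-\theta z\perp_{\mathbf M}A\mathcal V$. For a multiple harmonic Ritz value, we choose the vectors so that their images under $A$ are $\mathbf M$-orthogonal. Define

$$
N=T^{-1}R^T\mathbf MRT^{-1}\succeq0,\qquad C=I+N,\qquad \widehat T=C^{1/2}TC^{1/2}.
$$

**Lemma 2.1.** *Up to scaling of the vectors, the harmonic Ritz pairs are $(\tau+\theta_j,z_j)$ with $z_j=VC^{1/2}o_j$, where $\widehat To_j=\theta_jo_j$ and $o_1,\dots,o_m$ are orthonormal. Moreover,*

$$
t_\tau(v_i)=e_i^TNe_i,\qquad t_\tau(z_j)=o_j^TNo_j .
$$

*Proof.* We have $(AV)^T\mathbf M(AV)=TCT$ and $(AV)^T\mathbf MV=T$. For $z=VC^{1/2}o$, the harmonic condition therefore becomes $\widehat To=\theta o$. Also $(Az_i,Az_j)_{\mathbf M}=\theta_i\theta_jo_i^To_j$, so our choice of vectors corresponds to orthogonal $o_j$. By (1.2),

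$$
1+t_\tau(z)=\frac{\|z\|_{\mathbf M}^2\,\|Az\|_{\mathbf M}^2}{(z,Az)_{\mathbf M}^2}. \tag{2.3}
$$

The quantities $\|z\|_{\mathbf M}^2$, $\|Az\|_{\mathbf M}^2$, $(z,Az)_{\mathbf M}$ equal $1,\ \mu_i^2C_{ii},\ \mu_i$ for $z=v_i$. For $z=z_j$ they equal $o_j^TCo_j,\ \theta_j^2,\ \theta_j$. ∎

**Remark 2.2.** Every nonsingular diagonal $T$ and every $N\succeq0$ occur for an LREP with $\tau=0$. To see this, complete the block column $[T,\ TN^{1/2}]^T$ to a nonsingular symmetric matrix $A_0$, and take $K=M=(A_0^2)^{1/2}$. Then $\mathbf H$ has the same eigenvalues as $\operatorname{diag}(A_0,-A_0)$, so the two are isometrically similar.

## 3. Residuals for an arbitrary target

In this section we number the pairs so that $|\mu_1|\le\dots\le|\mu_m|$ and $|\theta_1|\le\dots\le|\theta_m|$, breaking ties arbitrarily. We write

$$
q_j=t_\tau(v_j),\quad p_j=t_\tau(z_j),\quad Q_\ell=\sum_{j\le\ell}q_j,\quad P_\ell=\sum_{j\le\ell}p_j,\quad Q=Q_m .
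$$

### 3.1. General search spaces

**Theorem 3.1.** *Let $\mathcal V$ be any search space, and suppose that $\tau$ is not a Ritz value. Then $P_m=Q_m$, and for every $r>0$,*

$$
\sum_{|\theta_j|\le r}p_j\ \le\ \sum_{|\mu_i|<r}q_i . \tag{3.1}
$$

*Proof.* By Lemma 2.1, both totals equal $\operatorname{tr}N$.

Let $O_1$ contain the $o_j$ with $|\theta_j|\le r$, let $\Theta$ be the diagonal matrix of these $\theta_j$, and let $O_2$ contain the other $o_j$. Put

$$
W=C^{-1/2}O_1,\qquad Z_1=C^{1/2}O_1,\qquad Z_2=C^{1/2}O_2,
$$

and let $\Pi$ be the orthogonal projector onto the range of $W$. Since $C\succeq I$, we have $W^TW\preceq I$, and hence $WW^T\preceq\Pi$. The matrix $Z_2$ satisfies $Z_2^TW=0$ and $Z_2^TZ_2\succeq I$. By counting dimensions, its range is the orthogonal complement of the range of $W$, so $Z_2Z_2^T\succeq I-\Pi$. Consequently,

$$
N=Z_1Z_1^T+Z_2Z_2^T-I\ \succeq\ Z_1Z_1^T-\Pi=:N_0 .
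$$

The trace of $N_0$ is $\operatorname{tr}(O_1^TNO_1)$, which is the left side of (3.1).

Next, $\widehat TO_1=O_1\Theta$ gives $TZ_1=W\Theta$. If $|\mu_i|\ge r$, then

$$
(Z_1Z_1^T)_{ii}=\sum_j W_{ij}^2\frac{\theta_j^2}{\mu_i^2}\le(WW^T)_{ii}\le\Pi_{ii},
$$

that is, $(N_0)_{ii}\le0$. Therefore $\operatorname{tr}N_0\le\sum_{|\mu_i|<r}(N_0)_{ii}\le\sum_{|\mu_i|<r}N_{ii}$. ∎

### 3.2. Krylov spaces

The two sums in (3.1) may have different numbers of terms. A comparison with equally many terms can fail in general (Example 5.3). It does hold when

$$
\dim(\mathcal V+\mathbf H\mathcal V)=m+1. \tag{3.2}
$$

This condition covers all Krylov spaces that are not invariant, and the search space defined by (2.1) when $\beta_k\ne0$. We first prove a lemma.

**Lemma 3.2.** *Let $D$ be symmetric and $S$ symmetric positive definite, with $\|D\|\le1$ and $\|SDS\|\le1$. If $\|v\|=1$ and $Dv=\pm v$, then $v^T\chi(S^2)v\le0$ for each of the functions*

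$$
\chi(x)=x-\frac1x,\qquad \chi(x)=\frac{x-1}{x+1}.
$$

*Proof.* Replacing $D$ by $-D$ if necessary, assume $Dv=v$. Then $\|Sv\|=\|(SDS)S^{-1}v\|\le\|S^{-1}v\|$, which proves the first case.

For the second, put $J=(S^2-I)(S^2+I)^{-1}$ and $w=v+Jv=2S^2(S^2+I)^{-1}v$. From $D\succeq-I$ and $SDS\preceq I$,

$$
1+2v^TJv-\|Jv\|^2\le w^TDw\le\|S^{-1}w\|^2=1-\|Jv\|^2 .
$$

Hence $v^TJv\le0$. ∎

**Theorem 3.3.** *Suppose that (3.2) holds and that $\tau$ is not a Ritz value. For $1\le\ell<m$, put*

$$
\xi=\prod_{j\le\ell}\Big|\frac{\theta_j}{\mu_j}\Big|,\qquad \eta=\prod_{j>\ell}\Big|\frac{\theta_j}{\mu_j}\Big| .
$$

*Then $\xi\eta=1+Q$, and*

$$
P_\ell\le\frac{\eta(\xi^2-1)}{\xi+\eta}\le Q_\ell,\qquad
P_\ell\le\frac{(\xi-1)(\eta+1)}2\le Q_\ell . \tag{3.3}
$$

*In particular, the relative residual of the harmonic Ritz vector nearest to the target is at most that of the nearest Ritz vector.*

*Proof.* By (3.2), $N$ has rank one. Thus $C$ has the simple eigenvalue $1+Q>1$, and all its other eigenvalues are $1$. Taking determinants in the definition of $\widehat T$ gives $\xi\eta=1+Q$.

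We pass to $\ell$th exterior powers, a standard device for products of eigenvalues [5]. Put

$$
D=|\mu_1\cdots\mu_\ell|\;{\wedge^\ell}(T^{-1}),\qquad S=\xi^{1/2}\,{\wedge^\ell}(C^{-1/2}).
$$

Then $SDS=|\theta_1\cdots\theta_\ell|\,{\wedge^\ell}(\widehat T^{-1})$. By our numbering, $\|D\|=\|SDS\|=1$. The unit vectors $v=e_1\wedge\dots\wedge e_\ell$ and $v'=o_1\wedge\dots\wedge o_\ell$ satisfy $Dv=\pm v$ and $SDSv'=\pm v'$.

The only eigenvalues of $\wedge^\ell C$ are $1$ and $1+Q$. Hence, for some orthogonal projector $E$,

$$
{\wedge^\ell}C=I+QE,\qquad S^2=\xi(I-E)+\eta^{-1}E .
$$

The number $v^T(\wedge^\ell C)v$ is the leading principal minor of $C$ of order $\ell$. It equals $1+Q_\ell$ because $N$ has rank one. Thus $v^TEv=Q_\ell/Q$, and in the same way $v'^TEv'=P_\ell/Q$.

Apply Lemma 3.2 to $(D,S,v)$ and to $(SDS,S^{-1},v')$. Since $\chi(1/x)=-\chi(x)$, we obtain

$$
(Q-Q_\ell)\chi(\xi)\le Q_\ell\,\chi(\eta),\qquad (Q-P_\ell)\chi(\xi)\ge P_\ell\,\chi(\eta).
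$$

Both functions $\chi$ are increasing and $\xi>1/\eta$, so $\chi(\xi)+\chi(\eta)>0$. It follows that

$$
P_\ell\le\frac{Q\,\chi(\xi)}{\chi(\xi)+\chi(\eta)}\le Q_\ell .
$$

Substituting $Q=\xi\eta-1$ and the two choices of $\chi$ gives (3.3). ∎

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, suppose that $Q_\ell\le Q/2$, and put*

$$
\Gamma=1+\frac{(Q-2Q_\ell)^2}{4(1+Q)} .
$$

*Then*

$$
P_\ell(Q-P_\ell)\le\frac{Q_\ell(Q-Q_\ell)}{\Gamma},\qquad\text{and hence}\qquad P_\ell\le\frac{Q_\ell}{\Gamma}.
$$

*For $\ell=1$ and any prescribed $0<Q_1\le Q/2$, equality in the first bound is attained with $m=2$.*

*Proof.* Put $c=1+Q$ and $\delta=Q-2Q_\ell\ge0$. The last inequality in (3.3) says that $\delta\le\eta-\xi$. The first one then gives

$$
Q-2P_\ell\ge\frac{(c+1)(\eta-\xi)}{\xi+\eta}=\frac{(c+1)(\eta-\xi)}{\sqrt{(\eta-\xi)^2+4c}}\ge\frac{(c+1)\delta}{\sqrt{\delta^2+4c}} . \tag{3.4}
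$$

Squaring and using $(c+1)^2-Q^2=4c$, we get

$$
4P_\ell(Q-P_\ell)\le\frac{4c\,(Q^2-\delta^2)}{\delta^2+4c}=\frac{4Q_\ell(Q-Q_\ell)}\Gamma .
$$

The second bound follows because $Q-P_\ell\ge Q-Q_\ell>0$.

For equality, use Remark 2.2 with $T=\operatorname{diag}(1,-1)$ and $N$ of rank one with diagonal $Q_1,\ Q-Q_1$. Then $CT$ has trace $-\delta$ and determinant $-c$, so $\eta-\xi=\delta$. Moreover, $D$ is orthogonal, so $\|S^{-1}v'\|=\|DSv'\|=\|Sv'\|$. The first inequality in (3.3) is therefore an equality, and so are both inequalities in (3.4). ∎

## 4. The weighted Golub-Kahan-Lanczos algorithms

We now take $\tau=0$ and the vectors (2.2). From here on, one index stands for a pair of opposite eigenvalue approximations. Accordingly, we set

$$
q_j=2t_0(\bar z_j),\qquad p_j=2t_0(\hat z_j),\qquad j=1,\dots,k,
$$

with partial sums $Q_\ell,P_\ell$ and $Q=Q_k$. We also write

$$
a_j=\bar\sigma_j^2,\quad b_j=\sigma_j^2,\quad L=B_kB_k^T,\quad h=\beta_ke_k,\quad \widehat L=L+hh^T,\quad c=1+h^TL^{-1}h .
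$$

The eigenpairs of $L$ are $(a_j,\bar\phi_j)$, and those of $\widehat L$ are $(b_j,\phi_j)$.

### 4.1. Comparison of wGKL-1 and whGKL

**Lemma 4.1.** *Suppose that (2.1) holds with a nonsingular $B_k$. Then*

$$
q_j=\frac{(h^T\bar\phi_j)^2}{a_j},\qquad p_j=\frac{c\,(h^T\phi_j)^2}{b_j},\qquad 1+P_k=1+Q_k=c=\prod_{j=1}^k\frac{b_j}{a_j}.
$$

*Proof.* By (2.1), the residual $\mathbf H\bar z_j-\bar\sigma_j\bar z_j$ has upper block $(h^T\bar\phi_j)x_{k+1}/\sqrt2$ and lower block zero. This gives $q_j$. For the harmonic vectors, (2.1) yields

$$
\|\hat z_j\|_{\mathbf M}^2=1+b_j\phi_j^TL^{-1}\phi_j,\qquad (\hat z_j,\mathbf H\hat z_j)_{\mathbf M}=2\sigma_j,\qquad \|\mathbf H\hat z_j\|_{\mathbf M}^2=2b_j . \tag{4.1}
$$

Hence $p_j=b_j\phi_j^TL^{-1}\phi_j-1$ by (2.3). The Sherman-Morrison formula gives

$$
h^T\widehat L^{-1}h=1-\frac1c,\qquad L^{-1}=\widehat L^{-1}+c\,\widehat L^{-1}hh^T\widehat L^{-1}, \tag{4.2}
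$$

and the formula for $p_j$ follows. Finally, $Q_k=h^TL^{-1}h$, $P_k=c\,h^T\widehat L^{-1}h$, and $\det\widehat L=c\det L$. ∎

**Theorem 4.2.** *Suppose that (2.1) holds with a nonsingular $B_k$. For $1\le\ell<k$, put $\xi=\prod_{j\le\ell}b_j/a_j$ and $\eta=\prod_{j>\ell}b_j/a_j$. Then the $\ell$ smallest pairs satisfy*

$$
P_\ell\ \le\ \xi-1\ \le\ \frac{Q_\ell}{\eta}\ \le\ \frac{Q_\ell}{1+Q-Q_\ell}, \tag{4.3}
$$

*and the $k-\ell$ largest pairs satisfy*

$$
\sum_{j>\ell}q_j\ \le\ \eta-1\ \le\ \frac1\xi\sum_{j>\ell}p_j . \tag{4.4}
$$

*For unrestarted wGKL without breakdown, the strict inequalities (1.3) hold.*

*Proof.* Let $\Phi_1=[\phi_1,\dots,\phi_\ell]$ and $\bar\Phi_2=[\bar\phi_{\ell+1},\dots,\bar\phi_k]$. By (4.2) and the definition of $\widehat L$, both $\Phi_1^TL^{-1}\Phi_1$ and $\bar\Phi_2^T\widehat L\bar\Phi_2$ are diagonal plus rank one. Lemma 4.1 and the Cauchy interlacing theorem give

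$$
\frac{1+P_\ell}{b_1\cdots b_\ell}=\det(\Phi_1^TL^{-1}\Phi_1)\le\frac1{a_1\cdots a_\ell},
$$

$$
(1+Q-Q_\ell)\,a_{\ell+1}\cdots a_k=\det(\bar\Phi_2^T\widehat L\bar\Phi_2)\le b_{\ell+1}\cdots b_k .
$$

Thus $1+P_\ell\le\xi$ and $1+Q-Q_\ell\le\eta$. Together with $\xi\eta=1+Q$, these imply (4.3) and (4.4).

For unrestarted wGKL without breakdown, $L$ and $\widehat L$ are unreduced tridiagonal matrices, so their eigenvectors have nonzero last entries. Suppose that $1+Q-Q_\ell=\eta$. Then the largest eigenvalue of $\bar\Phi_2^T\widehat L\bar\Phi_2$ equals $b_k$. Hence $\phi_k$ lies in the range of $\bar\Phi_2$ and is orthogonal to $\bar\phi_1$. This contradicts

$$
(b_k-a_1)\,\bar\phi_1^T\phi_k=(h^T\bar\phi_1)(h^T\phi_k)\ne0 .
$$

So the middle inequality in (4.3) is strict, and (1.3) follows. ∎

For the smallest pair, the comparison also holds for absolute residuals.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2 with $\ell=1$,*

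$$
\frac{\|\mathbf H\hat z_1-\rho(\hat z_1)\hat z_1\|_{\mathbf M}^2}{\|\hat z_1\|_{\mathbf M}^2}\ \le\ \frac{\sigma_1^2-\bar\sigma_1^2}{2}\ \le\ \frac{\|\mathbf H\bar z_1-\bar\sigma_1\bar z_1\|_{\mathbf M}^2}{\eta}.
$$

*Proof.* By (4.1), $\rho(\hat z_1)=2\sigma_1/(2+p_1)$. Since $1+p_1\le b_1/a_1$, the left side equals

$$
\frac{2b_1p_1}{(2+p_1)^2}\le\frac{b_1p_1}{2(1+p_1)}\le\frac{b_1-a_1}2 .
$$

The right side equals $a_1q_1/(2\eta)$, which is at least $(b_1-a_1)/2$ by (4.3). ∎

**Remark 4.4.** The residuals in [17] are formed with $\sigma_j$ rather than $\rho(\hat z_j)$. By (4.1),

$$
\frac{\|\mathbf H\hat z_j-\sigma_j\hat z_j\|_{\mathbf M}^2}{\sigma_j^2\|\hat z_j\|_{\mathbf M}^2}=\frac{p_j}{2+p_j}\le\frac{p_j}2,
$$

while the corresponding quantity for wGKL-1 is $q_j/2$. If the stopping test bounds the sum of these quantities over the $\ell$ smallest pairs, then whGKL never stops later than wGKL-1 on the same run. Once these pairs have nearly converged, $\xi$ is close to $1$ and the guaranteed gain $\eta$ is close to $c$.

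The experiments in [17] test each pair separately in the 1-norm. Our results agree with the orderings observed there, but do not imply those iteration counts.

### 4.2. All possible residuals

We now show that (1.3) is the only relation between the two sets of residuals.

**Theorem 4.5.** *Let $p_1,\dots,p_k,q_1,\dots,q_k$ be positive numbers. The following statements are equivalent.*

(i) *There are symmetric positive definite $K,M$ and an initial vector for which $k$ steps of wGKL run without breakdown and give $2t_0(\hat z_j)=p_j$ and $2t_0(\bar z_j)=q_j$ for all $j$.*

(ii) *The partial sums satisfy (1.3), that is, $P_k=Q_k=Q$ and*

$$
(1+P_\ell)(1+Q-Q_\ell)<1+Q,\qquad 1\le\ell<k. \tag{4.5}
$$

*When these statements hold, one may take $n=k+1$ and $M=I$. The numbers $p_j,q_j$ determine $(\bar\sigma_1,\sigma_1,\dots,\bar\sigma_k,\sigma_k)$ uniquely up to a common positive factor.*

*Proof.* Theorem 4.2 shows that (i) implies (ii). For the rest, we prove that the map from normalized values to residuals is a bijection.

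*Step 1: reduction to interlacing sequences.* For a run without breakdown, put

$$
f(\zeta)=\prod_{j=1}^k\frac{b_j-\zeta}{a_j-\zeta}=1+h^T(L-\zeta I)^{-1}h .
$$

Then $f(0)=c$ and $1/f(\zeta)=1-h^T(\widehat L-\zeta I)^{-1}h$. By Lemma 4.1,

$$
f(\zeta)=1+\sum_j\frac{q_ja_j}{a_j-\zeta},\qquad \frac1{f(\zeta)}=1-\frac1c\sum_j\frac{p_jb_j}{b_j-\zeta}. \tag{4.6}
$$

The $a_j$ are distinct and the $q_j$ are positive, so the poles and zeros of $f$ interlace strictly:

$$
0<a_1<b_1<a_2<\dots<a_k<b_k . \tag{4.7}
$$

By (4.6), $(p,q)$ is a smooth function of $(a,b)$ that is invariant under common scaling.

Conversely, every sequence (4.7) comes from a run. Define $f$ by the product above. Interlacing makes the coefficients $q_ja_j$ in its partial fraction expansion positive. Apply the Lanczos process to $\operatorname{diag}(a_j)$ with the initial vector $(\sqrt{q_ja_j})_j$, whose norm we call $\beta_k$, and reverse the order of the basis. This gives a positive definite tridiagonal matrix $L$ with positive off-diagonal entries and

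$$
f(\zeta)=1+\beta_k^2e_k^T(L-\zeta I)^{-1}e_k .
$$

Factor $L=B_kB_k^T$, with $B_k$ upper bidiagonal and positive on its two diagonals, and set

$$
B=\begin{bmatrix}B_k&\beta_ke_k\\0&1\end{bmatrix},\qquad M=I,\qquad K=B^TB,\qquad x_1=e_1 .
$$

The matrices $X=I$ and $Y=B^{-1}$ satisfy $MX=YB$, $KY=XB^T$ and $X^TMX=Y^TKY=I$. Hence wGKL produces $B_k$ and $\beta_k$, as required.

Let $\mathcal S$ be the set of sequences (4.7) with $a_1=1$, and let $\mathcal D$ be the set of positive $(p,q)$ satisfying (ii). We have a smooth map $\Psi:\mathcal S\to\mathcal D$ between manifolds of dimension $2k-1$. It remains to show that $\Psi$ is bijective.

*Step 2: $\Psi$ is a local diffeomorphism.* Consider a tangent vector $\dot a_j=r_ja_j$, $\dot b_j=s_jb_j$, with $r_1=0$, along which $\dot p=\dot q=0$. Then also $\dot c=0$. Define

$$
F(\zeta)=\sum_j\frac{r_jq_ja_j}{a_j-\zeta},\qquad G(\zeta)=-\frac1c\sum_j\frac{s_jp_jb_j}{b_j-\zeta}.
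$$

By (4.6), the variations of $f$ and $1/f$ are $-\zeta F'$ and $-\zeta G'$. Therefore

$$
F'=-f^2G',\qquad\text{equivalently}\qquad \frac{F'}{f'}=\frac{G'}{(1/f)'} . \tag{4.8}
$$

In the upper half-plane we have $\operatorname{Im}f>0$, and we put

$$
u=\frac{\operatorname{Im}F}{\operatorname{Im}f}-\frac{\operatorname{Im}G}{\operatorname{Im}(1/f)} .
$$

The first quotient is the mean of the $r_j$ with weights $q_ja_j/|a_j-\zeta|^2$. The second is the mean of the $s_j$ with weights $p_jb_j/|b_j-\zeta|^2$. Both means extend continuously to the Riemann sphere. At real points other than the $a_j$ and $b_j$, they equal $F'/f'$ and $G'/(1/f)'$, respectively. By (4.8) and continuity, $u=0$ on $\mathbb R\cup\{\infty\}$.

We next compute the Laplacian of $u$. In this step a bar denotes complex conjugation, and $\partial=\partial/\partial\zeta$. Put $d=f-\bar f$ and $\gamma=G-\bar G$, so that $ud=F-\bar F+f\bar f\gamma$. Differentiating and using (4.8), we find

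$$
\partial u=-fG'+\frac{f'(\bar f\gamma-u)}d . \tag{4.9}
$$

Since $u$ is real and $d,\gamma$ are purely imaginary, conjugation gives

$$
\bar\partial u=-\overline{fG'}+\frac{\overline{f'}(f\gamma+u)}d,
\qquad\text{and so}\qquad
\bar\partial(\bar f\gamma-u)=-\frac{\overline{f'}(\bar f\gamma+u)}d .
$$

Applying $\bar\partial$ to (4.9), with $\bar\partial(1/d)=\overline{f'}/d^2$, we obtain $\bar\partial\partial u=-2|f'|^2u/d^2$. That is,

$$
\Delta u=\frac{2|f'|^2}{(\operatorname{Im}f)^2}\,u .
$$

Thus $\Delta(u^2)=2|\nabla u|^2+2u\Delta u\ge0$. The function $u^2$ is subharmonic and vanishes on the boundary, including at infinity, so $u\equiv0$.

Now (4.8) and (4.9) give $F'/f'=-|f|^2\gamma/d$, which is real. A meromorphic function that is real on an open set is constant. The function in (4.8) takes the value $r_j$ at $a_j$ and the value $s_j$ at $b_j$. Hence all $r_j$ and $s_j$ equal $r_1=0$, and the differential of $\Psi$ is injective.

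*Step 3: $\Psi$ is proper.* Take a sequence in $\mathcal S$ whose images converge to a point $(p,q)\in\mathcal D$. The ratios $b_j/a_j\le c$ are bounded.

Suppose that $a_{\ell+1}/b_\ell\to\infty$ along a subsequence, for some $\ell<k$. Evaluating (4.6) at $\zeta=-\sqrt{a_{\ell+1}b_\ell}$ gives

$$
f(\zeta)\to1+Q-Q_\ell,\qquad c/f(\zeta)\to1+P_\ell .
$$

The product of these limits is $1+Q$, contrary to (4.5). So all consecutive ratios are bounded, and a subsequence converges to some $1=a_1\le b_1\le\dots\le a_k\le b_k$.

In the limit, the two rational functions on the right of (4.6) still have product $1$. Since all $p_j,q_j$ are positive, the first has a pole at every $a_i$ and the second has a pole at every $b_j$. Hence $a_i\ne b_j$ for all $i,j$, and the limit lies in $\mathcal S$.

*Step 4: conclusion.* On $\mathcal D$, use the coordinates

$$
\log(1+P_\ell)\quad(\ell\le k),\qquad \log\frac{1+Q}{1+Q-Q_\ell}\quad(\ell<k).
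$$

Positivity and (4.5) become strict linear inequalities, so $\mathcal D$ is homeomorphic to an open convex set. By Steps 2 and 3, $\Psi$ is a covering map onto $\mathcal D$. Since $\mathcal D$ is simply connected and $\mathcal S$ is connected, $\Psi$ is bijective. ∎

**Remark 4.6.** The method of Step 2 is borrowed from surface theory. The map $\zeta\mapsto\operatorname{Im}\int(f,\,1/f,\,1)\,d\zeta/\zeta$ is a Weierstrass representation of a maximal surface in Minkowski space whose boundary is a lightlike polygon, and $u$ plays the role of a Jacobi field. Theorem 4.5 is thus akin to the existence and uniqueness theorems of Jenkins and Serrin [8] and of Bartnik and Simon [3]; see also [1]. The proof does not use those theorems.

**Remark 4.7.** For any given positive $q_1,\dots,q_k$, Theorem 4.5 shows that the bounds (1.3) can be approached for all $\ell$ simultaneously. It also shows why sums are needed. One may prescribe $p_1,\dots,p_{k-1}$ and $q_2,\dots,q_k$ as arbitrary positive numbers, because (4.5) holds for all sufficiently large $q_1$, with $p_k=Q-P_{k-1}$. For $k\ge2$ we therefore always have $p_1<q_1$ and $p_k>q_k$, while the ratios $p_j/q_j$ with $1<j<k$ are unrestricted.

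### 4.3. The second algorithm and restarting

The algorithm wGKL-2 of [17] also computes $\alpha_{k+1}$. It pairs the harmonic value $\sigma_j$ with the vector

$$
\tilde z_j=\frac1{\sqrt2}\begin{bmatrix}X_{k+1}\psi_j\\Y_k\phi_j\end{bmatrix}.
$$

Its comparison with whGKL is governed by a single threshold.

**Proposition 4.8.** *Suppose that $k$ steps of wGKL run without breakdown, and put $\omega=\alpha_{k+1}/\sqrt c$. Then $\lambda_1\le\omega\le\lambda_n$, and*

$$
t_0(\hat z_j)=\frac{\sigma_j^2}{\omega^2}\,t_0(\tilde z_j),\qquad j=1,\dots,k .
$$

*Hence whGKL has the smaller relative residual exactly when $\sigma_j<\omega$.*

*Proof.* The residual $\mathbf H\tilde z_j-\sigma_j\tilde z_j$ has upper block zero and lower block $\alpha_{k+1}(e_{k+1}^T\psi_j)y_{k+1}/\sqrt2$. It is $\mathbf M$-orthogonal to $\tilde z_j$, and $e_{k+1}^T\psi_j=h^T\phi_j/\sigma_j$. Thus

$$
2t_0(\tilde z_j)=\frac{\alpha_{k+1}^2(h^T\phi_j)^2}{b_j^2}=\frac{\omega^2p_j}{b_j}.
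$$

Back substitution gives $\|B_{k+1}^{-1}e_{k+1}\|=\sqrt c/\alpha_{k+1}=1/\omega$. The singular values of $B_{k+1}$ are Ritz values of $\mathbf H$, and their squares are Ritz values of $KM$ in the $M$-inner product. They therefore lie in $[\lambda_1,\lambda_n]$, and so does $\omega$. ∎

**Remark 4.9.** After a thick restart, $B_k$ is no longer bidiagonal, but (2.1) remains valid [17, Remark 4.1]. Section 3, the bounds (4.3) and (4.4), and Corollary 4.3 therefore apply in every cycle in which no breakdown occurs. They compare two extractions from the same space. They do not compare runs that were restarted differently.

## 5. Examples

The following examples can be checked by hand.

**Example 5.1.** Take $k=2$ and $\alpha_1=\alpha_2=\beta_1=\beta_2=1$. Then $c=3$ and

| $j$ | $\bar\sigma_j^2$ | $\sigma_j^2$ | $q_j$ | $p_j$ |
|---|---|---|---|---|
| 1 | $(3-\sqrt5)/2$ | $1$ | $1+2/\sqrt5$ | $3/2$ |
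| 2 | $(3+\sqrt5)/2$ | $3$ | $1-2/\sqrt5$ | $1/2$ |

Both residual columns sum to $2$. To three decimals, the chain (4.3) reads $1.500<1.618<1.653<1.714$.

**Example 5.2.** This example shows the size of the gain. Let $c_k$ be the value of $c$ at step $k$. Back substitution gives

$$
c_0=1,\qquad c_k=1+(\beta_k/\alpha_k)^2c_{k-1}.
$$

Take constant coefficients $\alpha_j=\alpha>\beta_j=\beta>0$. The positive spectrum then lies in $[\alpha-\beta,\alpha+\beta]$, and we put $\kappa=(\alpha+\beta)/(\alpha-\beta)$. As $k$ and $n>k$ grow,

$$
c_k\to\frac{\alpha^2}{\alpha^2-\beta^2}=\frac{(\kappa+1)^2}{4\kappa}.
$$

Here $(\alpha-\beta)^2\le a_j\le b_j=\alpha^2+\beta^2-2\alpha\beta\cos\frac{j\pi}{k+1}$, so $\xi\to1$ for fixed $\ell$. By (4.3),

$$
\liminf_{k\to\infty}\frac{Q_\ell}{P_\ell}\ge\frac{(\kappa+1)^2}{4\kappa}.
$$

In root mean square, the wanted harmonic residuals are eventually smaller by a factor of at least $\sqrt\kappa/2$.

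**Example 5.3.** Condition (3.2) cannot be dropped from Theorem 3.3. Using Remark 2.2, take

$$
T=\operatorname{diag}\Big(1,\frac65,-\frac65\Big),\qquad N=\begin{bmatrix}3&0&0\\0&4&4\\0&4&4\end{bmatrix}.
$$

The harmonic Ritz values are $\pm18/5$ and $4$. By symmetry and Lemma 2.1, each of the two nearest harmonic Ritz vectors has $t_0=4$, whereas the nearest Ritz vector has $t_0=3$. Thus the comparison with equally many terms already fails when $N$ has rank two.

## 6. Conclusions

On a fixed search space, with a target that is not a Ritz value, harmonic extraction leaves the total squared relative residual unchanged and moves it away from the target. For wGKL with target zero, this forces the reversal suggested by the experiments in [17]: at each end of the positive spectrum, the extraction with the less accurate eigenvalues has the smaller sum of squared relative residuals. For unrestarted runs without breakdown, the relations (1.3) describe the possible residuals at a given step completely. For a general interior target we have necessary conditions, with a case of equality in Corollary 3.4, but a complete description remains open.
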